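# Dimension-Free Convergence of the Dual Proximal Gradient Method for Sparse Covariance Estimation: A Recurrence Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dual proximal gradient method for positive definite sparse covariance estimation converges linearly, at a rate determined by assumed bounds on the eigenvalues of its iterates. We ask when these bounds, and the number of iterations, are independent of the matrix dimension $d$. The answer is governed by the random walk on the graph that carries the large covariances. If this graph has at most quadratic volume growth, as for time series and images, the iterates remain uniformly well conditioned and converge linearly in spectral norm, with rate and prefactor independent of $d$. Neither stationarity nor a lower eigenvalue bound is assumed. On every transient vertex-transitive graph, including the three-dimensional grid, both properties fail for small regularization parameters. For vertex-transitive graphs, dimension-free linear convergence is therefore equivalent to recurrence. On lattices, with barrier parameter $\tau$, the worst-case asymptotic number of iterations per digit saturates at order $\tau^{-3}$ in one spatial dimension and $e^{\Theta(1/\tau)}$ in two, but grows like $d^2/\tau$ in three or more.**

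## I. Introduction

Large covariance matrices arise whenever a signal is recorded at many times or locations. Distant variables are often nearly uncorrelated, which makes thresholding of the sample covariance matrix $S$ an effective estimator [1]. Since thresholding can produce negative eigenvalues, Rothman [2] introduced the estimator

$$\Sigma_\star=\arg\min_{\Sigma\succ0}\ \tfrac12\|\Sigma-S\|_{\rm F}^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}$$

Problem (1) and its variants have been solved by coordinate descent [2], the alternating direction method of multipliers [3], and the proximal gradient method [4]. Li and Zhao [5] recently proposed a dual proximal gradient method of the alternating minimization type [6], which was the fastest solver in their experiments. They showed that a step of size $\alpha\le1$ contracts the dual error by the factor $1-\alpha a^2/(b^2+\tau)$, *provided* that all primal iterates have their eigenvalues in $[a,b]$.

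The numbers $a$ and $b$ are not estimated in [5], and the dual constraint alone allows $a$ to be of order $\tau/d$. Related guarantees also depend on the dimension. The general bounds for dual proximal gradient methods [7] contain the Frobenius norm of the initial dual error, and the eigenvalue bounds for the analogous graphical lasso algorithms [8], [9] deteriorate with $d$. This leads to the following question: *for which sparsity patterns does the method solve arbitrarily large problems in a bounded number of iterations?*

Bounded degree is not sufficient, even when $S$ is well conditioned. We prove that dimension-free linear convergence holds on all graphs of at most quadratic growth and fails on all transient vertex-transitive graphs. We also determine the worst-case asymptotic rate on every lattice and show that both behaviors persist under sampling noise.

The closest earlier results concern the solution of a stationary problem. In maximum entropy spectral estimation [10] and its least-squares relaxation [11], a logarithmic barrier keeps a trigonometric polynomial of prescribed support strictly positive in one or two variables, but not in three. The same threshold appears in the spherical model [12] and the Mermin–Wagner theorem [13], whose connection with recurrence is known [14]. In Problem (1), there is no translation invariance, the support is selected by the penalty, and the whole trajectory of an algorithm must be controlled. We borrow three classical tools: the identity behind Fiedler's inequality [15], the IMS localization formula [16], and Combes–Thomas weights [17]. The main new ingredient is a contraction estimate that holds near each vertex separately.

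## II. Algorithm and Problem Class

In this section, we recall the algorithm of [5] and specify the problems to which it is applied. As in the experiments of [5], $W$ has zero diagonal and off-diagonal entries $\kappa$. Throughout, $\kappa,\tau,\alpha\in(0,1]$.

*a) Iteration:* Let $J(x)=(x+\sqrt{x^2+4\tau})/2$. Scalar functions act on symmetric matrices through their eigenvalues. Let $\mathcal S_W$ denote entrywise soft thresholding, and let $\mathcal P_W(X)=X-\mathcal S_W(X)$. The algorithm is

$$\Sigma_t=J(S-\Gamma_t),\quad \Psi_{t+1}=\tfrac1\alpha\mathcal S_W(\Gamma_t+\alpha\Sigma_t),\quad \Gamma_{t+1}=\mathcal P_W(\Gamma_t+\alpha\Sigma_t). \tag{2}$$

The iterate $\Sigma_t$ is positive definite, while $\Psi_t$ is sparse.

*b) Problem class:* Fix an infinite connected graph $G$ of maximum degree $\Delta<\infty$, and a number $R\ge2(\Delta+1)$. Two distinct nonadjacent vertices are called *remote*. An *instance* on $G$ consists of a matrix $S\succeq0$, indexed by any $d$ vertices, and a symmetric starting point $\Gamma_0$, such that

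$$S_{ii}\le2,\qquad |S_{ij}|\le\kappa/2\ \text{ for remote } i,j,\qquad \|S-\Gamma_0\|_2\le R. \tag{3}$$

Thus $S$ may be dense and singular. The choice $\Gamma_0=\mathcal P_W(S)$ always meets the last condition.

We say that $G$ has *growth order* $\nu$ if every ball of radius $r\ge1$ contains at most $C_Gr^\nu$ vertices. Banded matrices correspond to $\nu=1$, and local patterns on a planar grid to $\nu=2$. The letters $c,C$ denote positive constants that depend only on $G,\kappa,\alpha,R$ and may change from line to line.

*c) Basic identities:* Put $X_t=S-\Gamma_t$ and $Z_t=\tau\Sigma_t^{-1}$. Since $J(x)-\tau/J(x)=x$ and $\tau/J(x)=J(-x)$,

$$X_t=\Sigma_t-Z_t,\qquad \max\{\|\Sigma_t\|_2,\|Z_t\|_2\}\le\|X_t\|_2+1. \tag{4}$$

The function $h(x)=x-\alpha J(x)$ satisfies $h'=1-\alpha J^2/(J^2+\tau)\in(0,1)$ and $|h(x)|\le|x|+1$. In these variables, (2) becomes

$$X_{t+1}=h(X_t)+\alpha\Psi_{t+1},\qquad \alpha\Psi_{t+1}=\mathcal S_W(S-h(X_t)). \tag{5}$$

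With $Z_\star=\tau\Sigma_\star^{-1}$, the optimality condition for (1) is

$$\Sigma_\star=\mathcal S_W(S+Z_\star). \tag{6}$$

It gives the fixed point $\Gamma_\star=\mathcal P_W(S+Z_\star)$, $X_\star=S-\Gamma_\star$, $\Psi_\star=\Sigma_\star$. The matrices $\Gamma_\star$ and $\Gamma_t$, $t\ge1$, have zero diagonal and entries in $[-\kappa,\kappa]$.

For remote $i,j$, (3) and (5) imply

$$\alpha|[\Psi_{t+1}]_{ij}|\le\big(|[h(X_t)]_{ij}|-\kappa/2\big)_+\le[h(X_t)]_{ij}^2/\kappa. \tag{7}$$

Bounding $\|\Psi_{t+1}\|_2$ by the largest absolute row sum gives

$$\|X_{t+1}\|_2\le C(1+\|X_t\|_2)^2. \tag{8}$$

Hence, for each fixed $t$, $\|X_t\|_2$ is bounded uniformly over all instances.

## III. Spectral Bounds for the Solution

In this section, we bound $\lambda=\lambda_{\min}(\Sigma_\star)$ from below and show that the support of $\Sigma_\star$ cannot extend far beyond $G$.

**Lemma 1.** *Every instance satisfies $\max_i\sum_j|[\Sigma_\star]_{ij}|\le C$ and $\lambda\ge c\tau/d$. If $G$ has growth order $\nu\in\{1,2\}$, then*

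$$\lambda\ge c\tau/r^\nu,\qquad [\Sigma_\star]_{ij}=0\ \text{ whenever }\operatorname{dist}(i,j)\ge r,$$

*where $r=C/\tau$ for $\nu=1$ and $r=e^{C/\tau}$ for $\nu=2$.*

*Proof:* We omit the subscript $\star$. If $i,j$ are remote and $\Sigma_{ij}\ne0$, then (3) and (6) give

$$\operatorname{sgn}(\Sigma_{ij})Z_{ij}\ge\kappa/2. \tag{9}$$

If $i,j$ are adjacent, then $|\Sigma_{ij}-Z_{ij}|=|S_{ij}-\Gamma_{ij}|\le3$, so $\Sigma_{ij}Z_{ij}\ge-3$. Also $\Sigma_{ii}=S_{ii}+Z_{ii}\ge Z_{ii}$. The identity $\sum_j\Sigma_{ij}Z_{ij}=\tau$ therefore yields

$$Z_{ii}^2+\frac\kappa2\sum_{j\text{ remote from }i}|\Sigma_{ij}|\le1+3\Delta.$$

Since $Z\succ0$, all entries of $Z$, and hence of $\Sigma$, are bounded by $C$. The row sum bound follows, as does $\tau/\lambda\le\operatorname{tr}Z\le Cd$.

For a vector $f$, let $F=\operatorname{diag}(f)$ and let $\mathcal E(f)$ be the sum of $(f_i-f_j)^2$ over adjacent pairs. Set $\Omega=Z^{-1/2}(FZ-ZF)Z^{-1/2}$. Using $\sum_j\Sigma_{ij}Z_{ij}=\tau$ again,

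$$\frac\tau2\|\Omega\|_{\rm F}^2=\operatorname{tr}(F\Sigma FZ)-\tau\operatorname{tr}F^2=-\sum_{i<j}\Sigma_{ij}Z_{ij}(f_i-f_j)^2.$$

By (9), the remote pairs enter with a favorable sign, so

$$\frac\tau2\|\Omega\|_{\rm F}^2+\frac\kappa2\sum_{i<j\text{ remote}}|\Sigma_{ij}|(f_i-f_j)^2\le3\mathcal E(f).$$

Moreover, $|Z_{ij}(f_i-f_j)|=|[Z^{1/2}\Omega Z^{1/2}]_{ij}|\le\|\Omega\|_{\rm F}\sqrt{Z_{ii}Z_{jj}}$. Consequently,

$$\tau Z_{ij}^2(f_i-f_j)^2\le C\mathcal E(f),\qquad \sum_{i<j}|\Sigma_{ij}|(f_i-f_j)^2\le C\mathcal E(f). \tag{10}$$

Given an index $o$ and $r\ge2$, choose

$$f_i=\Big(1-\frac{\operatorname{dist}(o,i)}r\Big)_+\quad\text{or}\quad f_i=\Big(1-\frac{\log(1+\operatorname{dist}(o,i))}{\log(1+r)}\Big)_+$$

for $\nu=1$ or $\nu=2$, respectively. In the first case, $\mathcal E(f)\le C/r$. In the second, each dyadic annulus contributes at most $C/\log^2(1+r)$, so $\mathcal E(f)\le C/\log(1+r)$. For any small constant $\delta$, a radius of the stated form thus ensures $\mathcal E(f)\le\delta\tau$.

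If $\operatorname{dist}(o,j)\ge r$, then (10) gives $Z_{oj}^2\le C\delta$. For small $\delta$, (9) forces $\Sigma_{oj}=0$.

Finally, let $\Sigma v=\lambda v$, and choose $o$ and the scaling so that $|v_i|\le v_o=1$ for all $i$. For $u=Fv$, (10) gives

$$u^\top\Sigma u=\lambda\|u\|_2^2-\sum_{i<j}\Sigma_{ij}v_iv_j(f_i-f_j)^2\le C\lambda r^\nu+C\delta\tau.$$

By the Cauchy–Schwarz inequality, $1=u_o^2\le[\Sigma^{-1}]_{oo}\,u^\top\Sigma u\le(C/\tau)\,u^\top\Sigma u$. Taking $\delta$ small proves $\lambda\ge c\tau/r^\nu$. ∎

## IV. Convergence Analysis

In this section, we pass from the solution to the trajectory and then prove a converse. Write

$$E_t=\Gamma_t-\Gamma_\star=X_\star-X_t,\qquad \Phi_t=\Psi_t-\Sigma_\star.$$

### A. Graphs of at most quadratic growth

Monotonicity of $\|E_t\|_{\rm F}$ does not give a dimension-free bound, because $\|E_0\|_{\rm F}$ grows with $d$. The next lemma localizes this monotonicity. Its weight acts on one side only, so it requires no locality of the iterates.

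**Lemma 2.** *Let $F$ be a positive diagonal matrix with $\|F^{-1}\Sigma_\star F-\Sigma_\star\|_2\le\lambda/2$. Then*

$$\|E_{t+1}F\|_{\rm F}^2+\alpha^2\|\Phi_{t+1}F\|_{\rm F}^2\le\Big(1-\frac{\alpha\lambda}{\lambda+\|Z_t\|_2}\Big)\|E_tF\|_{\rm F}^2. \tag{11}$$

*Proof:* Let $A=Z_t-Z_\star$ and $B=\Sigma_\star-\Sigma_t$. Then $E_t=A+B$ and $Z_tB=A\Sigma_\star$. The symmetric part of $F^{-1}\Sigma_\star F$ is at least $\lambda I/2$, so

$$\langle AF,BF\rangle=\operatorname{tr}\big[(AF)^\top Z_t^{-1}(AF)\,F^{-1}\Sigma_\star F\big]\ge\frac{\lambda}{2\|Z_t\|_2}\|AF\|_{\rm F}^2.$$

With $\theta=\lambda/\|Z_t\|_2$, it follows that

$$\begin{aligned}\|(E_t-\alpha B)F\|_{\rm F}^2&=\|E_tF\|_{\rm F}^2-2\alpha\langle AF,BF\rangle-\alpha(2-\alpha)\|BF\|_{\rm F}^2\\&\le\|E_tF\|_{\rm F}^2-\alpha\big(\theta\|AF\|_{\rm F}^2+\|BF\|_{\rm F}^2\big)\\&\le\Big(1-\frac{\alpha\theta}{1+\theta}\Big)\|E_tF\|_{\rm F}^2.\end{aligned}$$

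The last step uses $(x+y)^2\le(1+1/\theta)(\theta x^2+y^2)$. By (2), $E_t-\alpha B=E_{t+1}+\alpha\Phi_{t+1}$. Both $\mathcal P_W$ and $\mathcal S_W$ are entrywise nondecreasing, so corresponding entries of $E_{t+1}$ and $\Phi_{t+1}$ have a nonnegative product. This gives (11). ∎

Taking $F=I$ shows that $Z_t$ is bounded for each instance, and then that $E_t\to0$. The following lemma converts bounds on $\Phi_t$ into a spectral norm bound on $E_t$.

**Lemma 3.** *Suppose that $h$ is $q$-Lipschitz, $q\le1$, on an interval containing the spectra of $X_\star$ and all $X_t$. Define*

$$\eta_t=\sup_{\|u\|_2=1}\Big(q^t\|E_0u\|_2+\sum_{s=1}^tq^{t-s}\|\Phi_su\|_2\Big).$$

*Then, for every $\delta>0$,*

$$\|E_t\|_2\le\big(1+2\|X_\star\|_2/\delta\big)^{1/2}\big(\eta_t+(t+2)\delta\big).$$

*Proof:* Partition the spectrum of $X_\star$ into at most $1+2\|X_\star\|_2/\delta$ sets of diameter at most $\delta$. Let $x$ belong to one of them, and let $u$ be a unit vector in the corresponding spectral subspace. Both $(X_\star-xI)u$ and $(\Sigma_\star-J(x)I)u$ have norm at most $\delta$. By (5),

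$$(X_{s+1}-xI)u=(h(X_s)-h(x)I)u+\alpha\Phi_{s+1}u+\alpha(\Sigma_\star-J(x)I)u.$$

Expanding $u$ in an eigenbasis of $X_s$ shows that the first term has norm at most $q\|(X_s-xI)u\|_2$. Iterating gives $\|E_tu\|_2\le\eta_t+(t+2)\delta$. For a general unit vector, decompose it over the spectral subspaces and apply the Cauchy–Schwarz inequality. ∎

We can now verify the eigenvalue hypothesis of [5, Theorem 2] with constants independent of $d$.

**Theorem 4.** *Let $G$ have growth order $\nu\in\{1,2\}$. Put $M=(2/\tau)^C$ if $\nu=1$ and $M=e^{C/\tau}$ if $\nu=2$, with $C$ sufficiently large. For every instance and every $t\ge0$,*

$$M^{-1}I\preceq\Sigma_t\preceq MI,$$

$$\|\Sigma_t-\Sigma_\star\|_2+\|\Psi_{t+1}-\Sigma_\star\|_2+\|\Gamma_t-\Gamma_\star\|_2\le Me^{-t/M}.$$

*Moreover, $\Psi_{t+1}$ has at most $M$ nonzero entries per row.*

*Proof:* The letter $K$ denotes a quantity of the same form as $M$, which may increase at each occurrence. By Lemma 1 and (3), the numbers $r$, $1/\lambda$, $\|X_\star\|_2$ and $\|E_0\|_2$ are at most $K$.

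*Step 1 (local bounds).* For an index $o$, take $F_{ii}=\exp(-c\lambda\operatorname{dist}(o,i)/r)$. By Lemma 1, the absolute row and column sums of $F^{-1}\Sigma_\star F-\Sigma_\star$ are at most $C(e^{c\lambda}-1)$. This is at most $\lambda/2$ for small $c$, so Lemma 2 applies. Polynomial growth gives $\|F\|_{\rm F}\le K$, and hence $\|E_0F\|_{\rm F}\le K$. Since $F_{oo}=1$, (11) yields, for every coordinate vector $e_o$,

$$\sup_t\|E_te_o\|_2\le K,\qquad \sum_{t\ge1}\|\Phi_te_o\|_2^2\le K. \tag{12}$$

The columns of $h(X_t)=h(X_\star)-E_{t+1}-\alpha\Phi_{t+1}$ therefore have norm at most $K$. By the first inequality in (7), $\Psi_{t+1}$ has at most $K$ nonzero entries per row. By Lemma 1, the same is true of $\Phi_{t+1}$. Applying the Cauchy–Schwarz inequality in each row gives

$$\|\Phi_tu\|_2^2\le K\sum_ju_j^2\|\Phi_te_j\|_2^2\quad\text{for all }u. \tag{13}$$

*Step 2 (sublinear growth).* By (12) and (13), $\sum_t\|\Phi_tu\|_2^2\le K$ for every unit vector $u$. For $t\ge1$, Lemma 3 thus applies with $q=1$ and $\eta_t\le K\sqrt t$. Choosing $\delta=t^{-1/2}$ and using (4), we obtain

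$$\|Z_t\|_2\le K(1+t)^{3/4}\quad\text{for all }t\ge0.$$

Substitution into (11) gives $\|\Phi_te_o\|_2\le K\exp(-t^{1/4}/K)$ for every $o$. By (13), the same bound holds for $\|\Phi_t\|_2$. In particular, $\sum_t\|\Phi_t\|_2\le K$.

*Step 3 (uniform conditioning).* Let $[x_-,x_+]$ be the smallest interval containing the spectra of $X_0$ and $X_\star$. Then $J(x_-)I\preceq\Sigma_\star\preceq J(x_+)I$. Suppose that the spectrum of $X_t$ lies in $[x_--y,x_++y]$ with $y\ge0$. Since $0<h'<1$, the spectrum of $h(X_t)$ lies in $[h(x_-)-y,h(x_+)+y]$. Now

$$X_{t+1}=h(X_t)+\alpha\Sigma_\star+\alpha\Phi_{t+1},\qquad h(x_\pm)+\alpha J(x_\pm)=x_\pm.$$

Hence $X_{t+1}$ satisfies the same inclusion as $X_t$, with $y$ replaced by $y+\|\Phi_{t+1}\|_2$. Step 2 gives $\|X_t\|_2\le K$ for all $t$, and (4) gives $K^{-1}I\preceq\Sigma_t\preceq KI$.

*Step 4 (linear convergence).* Since $\|Z_t\|_2\le K$, (11) and (13) now yield $\|\Phi_t\|_2\le Ke^{-t/K}$. By Step 3 and the formula for $h'$, Lemma 3 applies with $q=e^{-1/K}$. After enlarging $K$, we have $\eta_t\le Ke^{-t/K}$. Taking $\delta=e^{-t/K}$ and enlarging $K$ again gives $\|E_t\|_2\le Ke^{-t/K}$. The identity $\alpha(\Sigma_t-\Sigma_\star)=E_{t+1}-E_t+\alpha\Phi_{t+1}$ completes the proof. ∎

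*Remark 1.* Theorem 4 implies that $\Psi_{t+1}\succ0$ whenever $t>2M\log M$. The algorithm thus produces a matrix that is both sparse and positive definite after a number of iterations independent of $d$.

### B. Transient graphs

To construct slow instances, we prescribe the solution and recover the data from it.

**Lemma 5.** *Consider a finite graph of maximum degree at most $\Delta$, and put $\beta=2(\Delta+1)\kappa$. Let $\Sigma\succ0$ vanish on its remote pairs. Suppose that $Z=\tau\Sigma^{-1}$ and the spectral positive part $Q=(\beta I-\Sigma)_+$ satisfy*

$$\Sigma_{ii}\le1,\qquad Z_{ii}\le\kappa/2,\qquad Q_{ii}\le\kappa/4\quad\text{for all }i.$$

*Then $\Sigma$ solves (1) for a matrix $S$ with $S_{ii}\le1$, remote entries of magnitude at most $\kappa/4$, and $\frac\beta8I\preceq S\preceq(\|\Sigma\|_2+2\beta)I$.*

*Proof:* Define

$$S_{ij}=\begin{cases}\Sigma_{ii}-Z_{ii},&i=j,\\ \Sigma_{ij}+\kappa\operatorname{sgn}(\Sigma_{ij})-Z_{ij},&i,j\text{ adjacent},\\ Q_{ij},&i,j\text{ remote}.\end{cases}$$

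Since $Z,Q\succeq0$, we have $|Z_{ij}|\le\kappa/2$ and $|Q_{ij}|\le\kappa/4$. Thus $|S_{ij}+Z_{ij}|\le3\kappa/4$ on remote pairs, and (6) holds. The matrix $S-(\Sigma+Q)$ has at most $\Delta+1$ nonzero entries per row, each of magnitude at most $7\kappa/4$. Its spectral norm is therefore at most $7\beta/8$. Finally, $\beta I\preceq\Sigma+Q\preceq(\|\Sigma\|_2+\beta)I$. ∎

A graph is *recurrent* if its simple random walk returns to the starting vertex almost surely, and *transient* otherwise. We use two known facts about an infinite, connected, locally finite, vertex-transitive graph with adjacency operator $A_G$. If it is recurrent, it has at most quadratic growth [18, Theorem 5.13]. If it is transient, then by [18, Theorem 7.8],

$$g=\sum_{s\ge0}\|A_G\|_2^{-s}[A_G^s]_{ii}<\infty.$$

**Theorem 6.** *Let $G$ be vertex-transitive and transient. Suppose that $\kappa\le1/(16(\Delta+1)^2g)$ and $\tau\le\kappa/(8g)$. There are matrices $S^{(N)}$ satisfying the conditions on $S$ in (3), with bounded condition numbers, such that $\lambda_{\min}(\Sigma_\star^{(N)})\to0$. For every choice of starting points satisfying (3), the errors*

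$$\varepsilon_t=\sup_N\|\Sigma_t^{(N)}-\Sigma_\star^{(N)}\|_2$$

*satisfy $\limsup_{t\to\infty}t\,\varepsilon_t>0$.*

*Proof:* Let $H$ be the principal submatrix of $I-A_G/\|A_G\|_2$ on a ball of radius $N$. Closed walks in the ball are also closed walks in $G$, so the Neumann series gives $H\succ0$ and $[H^{-1}]_{ii}\le g$. As the balls exhaust $G$, $\lambda_{\min}(H)\to0$.

As $\theta$ increases from $0$ to $\lambda_{\min}(H)$, the quantity $\max_i\tau[(H-\theta I)^{-1}]_{ii}$ increases continuously from at most $\kappa/8$ to infinity. Choose $\theta$ so that it equals $\kappa/2$, and set $\Sigma=H-\theta I$. We keep only those $N$ large enough that $\theta\le\beta$. Then

$$Q\preceq(2\beta I-H)_+\preceq\beta^2H^{-1},$$

so $Q_{ii}\le\beta^2g\le\kappa/4$. Lemma 5 provides $S^{(N)}$ with solution $\Sigma$. Its condition number is bounded, and $\lambda_{\min}(\Sigma)\to0$.

Suppose that $t\varepsilon_t\to0$, and choose $t_1\ge1$ such that $\varepsilon_t\le\kappa/8$ for $t\ge t_1$. Since $E_t$ has zero diagonal, $Z_t-Z_\star$ and $\Sigma_t-\Sigma_\star$ have the same diagonal. Thus

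$$3\kappa/8\le\max_i[Z_t]_{ii}\le5\kappa/8\qquad(t\ge t_1). \tag{14}$$

The remote entries of $\Gamma_t+\alpha\Sigma_t=(1-\alpha)\Gamma_t+\alpha(S+Z_t)$ then have magnitude at most $\kappa$, and its other entries are bounded. Hence $\|\Psi_{t+1}\|_2\le C$, and (5) gives $\|X_{t+1}\|_2\le\|X_t\|_2+C$. By (8), $\|X_{t_1}\|_2$ is bounded in $N$. It follows from (4) that

$$\Sigma_t\succeq(\gamma/t)I\qquad(t\ge t_1)$$

for some $\gamma>0$ independent of $t$ and $N$.

Fix $t\ge t_1$ with $\varepsilon_t\le\gamma/(2t)$, and then $N$ with $\theta\le\gamma/(2t)$. Adding the last inequality to $\Sigma_t\succeq H-(\theta+\varepsilon_t)I$ gives $2\Sigma_t\succeq H$. Therefore $[Z_t]_{ii}\le2\tau g\le\kappa/4$ for every $i$, contradicting (14). ∎

Together, the two theorems answer the question of Section I for all vertex-transitive patterns.

**Corollary 7.** *For a vertex-transitive graph $G$, the following are equivalent.*

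1) *$G$ is recurrent.*
2) *For all $\kappa,\tau\in(0,1]$, there are $0<a<b$ such that $aI\preceq\Sigma_t\preceq bI$ for all instances and all $t$.*
3) *For all $\kappa,\tau\in(0,1]$, there is $M$ such that $\|\Sigma_t-\Sigma_\star\|_2\le Me^{-t/M}$ for all instances and all $t$.*

*Proof:* If $G$ is recurrent, Theorem 4 gives 2) and 3). If $G$ is transient, Theorem 6 rules out 3). It also rules out 2), because $\Sigma_t\to\Sigma_\star$ for each instance. ∎

## V. Lattice Models

In this section, $G$ is the lattice $\mathbb Z^\nu$, with $i,j$ adjacent when $0<\|i-j\|_\infty\le k$ for a fixed $k\ge2$. For $\nu=1$, this is the pattern of bandwidth $k$.

### A. Sharp asymptotic rates

For an instance, let $\varrho=\limsup_t\|\Sigma_t-\Sigma_\star\|_2^{1/t}$. Let $T_d$ be the supremum of $1/(1-\varrho)$ over all instances $(S,\Gamma_0)$ of dimension at most $d$. Up to a constant, $T_d$ is the worst-case asymptotic number of iterations per digit of accuracy. Define $\ell(c)$ to be $1/\tau$, $e^{c/\tau}$ or $\infty$ for $\nu=1$, $\nu=2$ or $\nu\ge3$, respectively.

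**Theorem 8.** *Fix $\kappa$ sufficiently small in terms of $\nu$. For $\tau\le c$ and $d\ge C$,*

$$\frac c\tau\min\{d,\ell(c)\}^2\le T_d\le\frac C\tau\min\{d,\ell(C)\}^2.$$

*Proof:* Apply (11) with $F=I$. Since $\|Z_t\|_2\to\tau/\lambda$, we obtain $\varrho^2\le1-\alpha\lambda^2/(\lambda^2+\tau)$. Lemma 1 gives $\lambda\ge c\tau/\min\{d,\ell(C)\}$, which proves the upper bound.

For the lower bound, consider the nearest-neighbor torus $(\mathbb Z/N\mathbb Z)^\nu$, with $m=N^\nu$ vertices and adjacency matrix $A_N$. Listing each coordinate in the order $0,N-1,1,N-2,\dots$ embeds it as a subgraph of $G$. The matrix $H=I/2-A_N/(4\nu)$ has eigenvalues $\nu^{-1}\sum_{l=1}^\nu\sin^2(\pi p_l/N)$, where $p$ ranges over the torus. Zero is a simple eigenvalue, and at most $C_\nu mx^{\nu/2}$ eigenvalues lie in $(0,x]$. Hence, for $0<y\le1$,

$$\frac1m\operatorname{tr}(H+yI)^{-1}\le\frac1{my}+\int_0^\infty\frac{\min\{1,C_\nu x^{\nu/2}\}}{(x+y)^2}\,dx\le\frac1{my}+C\omega(y), \tag{15}$$

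where $\omega(y)$ equals $y^{-1/2}$, $\log(2/y)$ or $1$ for $\nu=1$, $\nu=2$ or $\nu\ge3$.

Define $\Sigma'=H+\lambda I$ by choosing $\lambda>0$ so that $\tau\operatorname{tr}(\Sigma')^{-1}=m\kappa/2$. Then $\lambda\le2\tau/\kappa\le1/2$. For small $\tau$, (15) implies

$$\lambda\le C\tau/\min\{m,\ell(c)\}. \tag{16}$$

We apply Lemma 5 on the torus, whose degree is $2\nu$. By translation invariance, $Z_{ii}=\kappa/2$ and $Q_{ii}\le\beta(1/m+C_\nu\beta^{\nu/2})$. The latter is at most $\kappa/4$ for small $\kappa$ and large $m$. The construction in Lemma 5 gives a translation-invariant matrix $S'$ with solution $\Sigma'$.

Take $N=\lfloor(d/2)^{1/\nu}\rfloor$ and place $S=S'\oplus S'$ on two disjoint copies of the torus in $G$. By (6), the solution is $\Sigma'\oplus\Sigma'$. Start from

$$X_0=\frac\kappa{\sqrt m}\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

The iteration is equivariant under permutations, so $X_t$ has equal diagonal blocks $U_t$ and equal off-diagonal blocks $Y_t$. These are symmetric and translation-invariant, and hence commute. The off-diagonal block of $h(X_t)$ is $\frac12[h(U_t+Y_t)-h(U_t-Y_t)]$, whose Frobenius norm is at most $\|Y_t\|_{\rm F}$. Since $\|Y_0\|_{\rm F}=\kappa$, induction in (5) shows that $\Psi_{t+1}$ is block diagonal and

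$$Y_{t+1}=\tfrac12\big[h(U_t+Y_t)-h(U_t-Y_t)\big].$$

Let $x_t^\pm$ be the eigenvalues of $X_t$ on the vectors $(\mathbf 1,\pm\mathbf 1)$. Then $x_{t+1}^+-x_{t+1}^-=h(x_t^+)-h(x_t^-)>0$, and both sequences converge to the point $x$ with $J(x)=\lambda$. The ratio of successive differences therefore tends to $h'(x)$. Since $2\|\Sigma_t-\Sigma_\star\|_2\ge J(x_t^+)-J(x_t^-)$ and $J'(x)>0$,

$$\varrho\ge h'(x)\ge1-\lambda^2/\tau.$$

The lower bound now follows from (16). ∎

Table I summarizes Lemma 1, (16) and Theorem 8. In particular, the polynomial and exponential dependences on $1/\tau$ in Theorem 4 are both necessary.

TABLE I. WORST-CASE ORDERS FOR FIXED SMALL $\kappa$ AND $\tau$ AS $d\to\infty$.

| Pattern | Smallest eigenvalue of $\Sigma_\star$ | Iterations per digit |
|---|---|---|
| Banded, $\nu=1$ | $\tau^2$ | $\tau^{-3}$ |
| Planar grid, $\nu=2$ | $e^{-\Theta(1/\tau)}$ | $e^{\Theta(1/\tau)}$ |
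| Grid with $\nu\ge3$ | $\tau/d$ | $d^2/\tau$ |

### B. Sampled data

For $n\ge\log d$ Gaussian observations with variances at most one, the entrywise error of $S$ is at most $C\sqrt{(\log d)/n}$ with probability at least $1-d^{-2}$, by the standard tail bound (see, e.g., [1]). If the true remote covariances have magnitude at most $\kappa/4$, then $S$ satisfies (3) once $n$ exceeds a constant multiple of $\kappa^{-2}\log d$. In this regime, Theorem 4 covers the banded and Toeplitz models of [5] in every dimension.

The slowdown for $\nu\ge3$ also survives sampling. Let $S'^{(N)}$ be the matrix $S'$ constructed above, now with $d=N^\nu$. By the Borel–Cantelli lemma, the next result applies almost surely to the sample covariance matrices of $n$ observations from $\mathcal N(0,S'^{(N)})$ whenever $n/\log d\to\infty$.

**Proposition 9.** *Let $\nu\ge3$, with $\kappa$ and then $\tau$ sufficiently small. For any instances with $\max_{i,j}|S_{ij}^{(N)}-S_{ij}'^{(N)}|\to0$, the errors*

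$$\varepsilon_t=\limsup_{N\to\infty}\big(\|\Sigma_t-\Sigma_\star\|_2+\|\Psi_{t+1}-\Sigma_\star\|_2\big)$$

*satisfy $\limsup_{t\to\infty}\sqrt t\,\varepsilon_t>0$.*

*Proof:* By the proof of Lemma 5, changing $S'$ by at most $\kappa/4$ on the remote pairs of the torus leaves the solution $\Sigma'$ unchanged. There are only $(2\nu+1)d$ other entries. Since $S\mapsto\Sigma_\star$ is a proximal map, it is nonexpansive in Frobenius norm. Thus $\|\Sigma_\star-\Sigma'\|_{\rm F}=o(\sqrt d)$.

Suppose that $\varepsilon_t=o(t^{-1/2})$. The identity $X_{t+1}-X_t=\alpha(\Psi_{t+1}-\Sigma_t)$, together with (4) and (8), gives $\zeta_t:=\limsup_N\|Z_t\|_2=o(\sqrt t)$. Fix $t\ge1$ with $\varepsilon_t<\kappa/4$ and $\varepsilon_t\zeta_t<\tau$. Adding the inequalities

$$\Sigma_t\succeq\Sigma_\star-\|\Sigma_t-\Sigma_\star\|_2I,\qquad \Sigma_t\succeq\tau\|Z_t\|_2^{-1}I$$

shows that $2\Sigma_t\succeq\Sigma_\star+yI$ for some $y\in(0,1]$ and all large $N$. By the resolvent identity and (15),

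$$\frac1d\operatorname{tr}Z_t\le\frac{2\tau}d\operatorname{tr}(\Sigma'+yI)^{-1}+o(1)\le C\tau+o(1).$$

On the other hand, $\operatorname{tr}Z_t=\operatorname{tr}(\Sigma_t-S)$ and $\operatorname{tr}(\Sigma'-S')=d\kappa/2$. Hence $d^{-1}\operatorname{tr}Z_t\ge\kappa/4-o(1)$, a contradiction for small $\tau$. ∎

## VI. Conclusions

This paper determines when the dual proximal gradient method for Problem (1) converges linearly with constants independent of the matrix dimension. Quadratic volume growth is sufficient on any graph, and recurrence is necessary and sufficient on vertex-transitive graphs. On lattices, the upper and lower bounds on the asymptotic rate match, up to a constant in the exponent when $\nu=2$. These are worst-case results for a fixed step size, and they require the threshold to exceed the remote entries of $S$ by a margin. The exponent in Theorem 4 has not been optimized, and a characterization for graphs without symmetry remains open.
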